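# On the Complexity of Training Neural Networks with Few More Examples than Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One threshold node can be loaded with any labeling of affinely independent examples. We ask how quickly loading becomes hard when examples are added beyond this point. For a sample of $m$ examples, let the *redundancy* $c$ be $m$ minus the affine rank of the inputs.

The answer takes three different forms. Every fixed layered threshold architecture can be loaded in time $2^{O(c)}$ times a polynomial. The three-node architecture with saturated linear activation, studied by DasGupta, Siegelmann and Sontag, can be loaded in time $m^{O(c)}$, and under the Exponential Time Hypothesis it requires time $m^{\Omega(c)}$. With one more saturated linear node, placed in a layer of its own, loading is NP-complete already for $c=49$. The lower bounds hold for binary inputs. In particular, although the continuous and the threshold three-node networks are both NP-complete to load, the continuous one is strictly harder as a function of the redundancy, unless FPT = W[1].

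## 1 Introduction

To train a feedforward neural network is to search for weights under which it reproduces a list of labeled examples. Each node of the network computes

$$y=\sigma\Big(\sum_i a_iu_i+b\Big) \tag{1}$$

from its inputs $u_i$. The architecture fixes the connections and the activations $\sigma$, and the *loading problem* asks whether suitable $a_i$ and $b$ exist. Two lines of work on its complexity lead to our question.

The first shows that very small architectures are hard. Blum and Rivest [3] proved NP-completeness for two hidden threshold nodes, and Lin and Vitter [15] did so for a cascade of two threshold nodes. DasGupta, Siegelmann and Sontag [6] obtained the same conclusion for two hidden nodes with the continuous saturated linear activation $\pi$.

The second looks for tractable cases, mostly by bounding the input dimension. In constant dimension both three-node networks can be loaded in polynomial time [6, 17]. Similar algorithms are known for ReLU networks on data of constant dimension or constant rank [2, 20]. For several such problems the dimension must appear in the exponent [8, 9, 11]. Other tractable cases restrict the architecture [4] or the signs of the output weights [8]. Froese, Hertrich and Niedermeier [9] point to the search for further useful parameters as a challenge.

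There is an easy case at the opposite extreme from low dimension. If the examples are affinely independent, a node can be given any values on them, and loading is trivial (see [12] for a related statement about gradient descent). In this paper we ask what happens near that extreme:

> How hard is it to load $m$ examples that would be affinely independent if $c$ of them were removed?

We have not found this parameter in the literature on training. Its nearest relatives are polytopes with few more vertices than dimensions [23] and formulas with few more clauses than variables [22]. Our results are as follows, with polynomial factors omitted.

| Architecture | Upper bound | Lower bound |
|---|---|---|
| Fixed and layered, threshold nodes | $2^{O(c)}$ | $2^{\Omega(c)}$ for two hidden nodes, under ETH |
| One hidden layer, two $\pi$-nodes | $2^{O(c)}m^{c}$ | W[1]-hard, and $m^{\Omega(c)}$ under ETH |
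| One hidden layer, $k$ $\pi$-nodes | $(2m+1)^{kc}$ | not determined for $k\ge3$ |
| Two hidden layers, with $1$ and $r\ge2$ $\pi$-nodes | in NP | NP-hard for a constant $c$ |

The closest earlier work is [6]. Its authors list the separations that two $\pi$-nodes can produce, exclude by a gadget those they call type 3, and show that the remaining ones are as hard to find as a separation by two thresholds. We find that, in terms of redundancy, these remaining separations are also as easy to find as in the threshold case. All of the additional difficulty of the continuous activation lies in the excluded type.

Our tools are Gale duality [23], Carathéodory's theorem, and the method of random separation [5] in its derandomized form [18]. Finding small Carathéodory sets is known to be W[1]-hard in the dimension [14], and the difficulty in section 3 is of a related kind. The main new device is a binary gadget that imposes a linear inequality on the weights of a network and adds only one to the redundancy, however long the inequality is and however large its coefficients are.

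The paper is arranged as follows:

- Section 2 defines redundancy and gives the algorithms for threshold networks and for one hidden layer of $\pi$-nodes.
- Section 3 determines the complexity of the 2 $\pi$-node architecture.
- Section 4 treats two hidden layers.
- Section 5 lists open problems.

### 1.1 Some complexity classes

A problem with a parameter $c$ is in FPT if it can be solved in time $f(c)\cdot\mathrm{poly}$. Here and below, $\mathrm{poly}$ denotes a polynomial in the length of the instance whose degree does not depend on $c$. A W[1]-hard problem is not in FPT unless FPT = W[1], that is, unless the clique problem is in FPT with the clique size as parameter [7].

The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $v$ variables requires time $2^{\Omega(v)}$. By the sparsification lemma [13], the same bound then holds for 1-in-3-SAT and for set splitting with $v$ variables and $O(v)$ constraints.

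## 2 Preliminaries and algorithms

### 2.1 Samples and redundancy

A *sample* $M$ is a list of points $x_1,\dots,x_m\in\mathbb Q^n$, each labeled $+$ or $-$. It is *binary* if all the points are in $\{0,1\}^n$. Our algorithms accept all samples, and our reductions produce binary ones.

A *relation* of $M$ is a vector $\mu\in\mathbb R^m$ with $\sum_i\mu_i=0$ and $\sum_i\mu_ix_i=0$. The *redundancy* $c$ is the dimension of the space of relations. By repeatedly deleting an input coordinate that is an affine function of the others on $M$, we can always arrange that $m=n+1+c$.

Write a basis of the relations as the rows of a matrix. Its columns $g_1,\dots,g_m$ are the *Gale vectors* of $M$, and they span $\mathbb R^c$. By linear algebra, numbers $z_1,\dots,z_m$ are the values of an affine function on the examples if and only if

$$\sum_i z_ig_i=0. \tag{2}$$

We shall therefore specify affine functions by giving values that satisfy the relations.

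We use Carathéodory's theorem in this form: a nonnegative combination of vectors in $\mathbb R^c$ is a nonnegative combination of at most $c$ of them. Our linear programs may contain strict inequalities. Their feasibility is still decidable in polynomial time.

### 2.2 The architectures

The threshold activation is $\mathcal H(t)=1$ for $t>0$ and $\mathcal H(t)=0$ otherwise. The saturated linear activation is $\pi(t)=\min(1,\max(0,t))$. The output node is always a threshold node, and output $1$ means $+$. In a *layered* architecture each layer reads only the layer before it.

The *$k$ $\mathcal H$-node* and *$k$ $\pi$-node architectures* have one hidden layer of $k$ nodes with the named activation. All nodes have a bias, as in (1). (The displayed formulas of [6] omit the hidden biases. Our lower bounds carry over to that convention by appending a constant input. Our algorithms carry over by using linear relations, whose dimension is at most $c+1$.)

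Write $[t]_\alpha=\min(\alpha,\max(0,t))$. Since $\pi(t)=1-\pi(1-t)$, output weights may be taken positive, and they can then be absorbed into the hidden nodes, as in Maass [16]. So the $k$ $\pi$-node architecture computes exactly the conditions

$$\sum_{j=1}^k[Z_j(x)]_{\alpha_j}>\gamma,\qquad Z_j\text{ affine},\quad\alpha_j>0. \tag{3}$$

### 2.3 Loading threshold architectures

**Theorem 2.1** *Every fixed layered architecture whose first hidden layer consists of threshold nodes can be loaded in time $2^{O(c)}\cdot\mathrm{poly}$.*

We first isolate the search method, which is used again in section 3. Suppose that each example is offered a bounded number of choices. A *plan* makes one choice for every example. Some plans are *feasible*, and feasibility can be tested in polynomial time. An *anchor* of a plan is a set $C$ of examples such that every plan agreeing with it on $C$ is feasible.

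**Lemma 2.1** *If every feasible plan has an anchor of size $O(c)$, then the existence of a feasible plan can be decided in time $2^{O(c)}\cdot\mathrm{poly}$.*

**Proof.** Naor, Schulman and Srinivasan [18] construct, in time $2^{O(t)}N^{O(1)}$, a family of binary strings of length $N$ that shows every pattern on every set of at most $t$ positions. Encode each choice by a bounded number of bits, take $t=O(c)$, and test the plans encoded by the family. If a feasible plan exists, one of the tested plans agrees with it on its anchor. □

**Proof of Theorem 2.1.** Let the first layer have $k$ nodes. The later layers compute a function $f$ of the $k$ signs, and $f$ ranges over a fixed finite set. We try each $f$.

A plan gives example $i$ a vector $\epsilon_i\in\{-1,1\}^k$ on which $f$ takes the label of that example. It is feasible if there are affine functions $Z_j$ with $\epsilon_{ij}Z_j(x_i)>0$ for all $i$ and $j$, which is a linear program. Biases can be moved so that no $Z_j$ vanishes on an example. Hence $M$ can be loaded if and only if some $f$ has a feasible plan.

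Take a feasible plan and a node $j$, and put $v_i=\epsilon_{ij}g_i$. By (2), $\sum_i|Z_j(x_i)|\,v_i=0$. All coefficients are positive, so the cone generated by the $v_i$ is all of $\mathbb R^c$. Choose indices $J$ for which the $v_i$ form a basis, and apply Carathéodory's theorem to $-\sum_{i\in J}v_i$. This gives $\lambda\ge0$ with $\sum_i\lambda_iv_i=0$, whose support $C_j$ contains $J$ and has at most $2c$ elements.

Now prescribe arbitrary signs outside $C_j$. Let $z_i=\pm1$ according to these signs, let $z_i=0$ on $C_j\setminus J$, and choose the values on $J$ so that (2) holds. Add a large multiple of the vector $(\epsilon_{ij}\lambda_i)_i$. This preserves (2), changes nothing outside $C_j$, and produces the original signs on $C_j$.

Thus $C_1\cup\dots\cup C_k$ is an anchor of size at most $2kc$, and Lemma 2.1 applies. □

**Remark 2.1** The reduction of [3] turns a set splitting instance into a sample of linear size, and $c\le m$. Under ETH, therefore, the 2 $\mathcal H$-node architecture cannot be loaded in time $2^{o(c)}\cdot\mathrm{poly}$.

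### 2.4 Loading the $k$ $\pi$-node architecture

**Theorem 2.2** *The $k$ $\pi$-node architecture can be loaded by solving at most $(2m+1)^{kc}$ linear programs of polynomial size.*

A node has exponentially many saturation patterns on a sample of small redundancy. The next lemma shows that few of them are needed.

**Lemma 2.2** *For every affine $Z$ there is an affine $Z'$ such that $\pi(Z')=\pi(Z)$ on all examples, and $0\le Z'\le1$ on all but at most $c$ examples.*

**Proof.** Put $e_i=Z(x_i)-\pi(Z(x_i))$. The vector $\sum_ie_ig_i$ is a nonnegative combination of the vectors $\operatorname{sign}(e_i)g_i$ with $e_i\ne0$. By Carathéodory's theorem it equals $\sum_ie_i'g_i$, where at most $c$ of the $e_i'$ are nonzero and each of these has the sign of $e_i$. The values $Z'(x_i)=\pi(Z(x_i))+e_i'$ satisfy (2) and have both properties. □

**Proof of Theorem 2.2.** For each node $j$ in (3), list at most $c$ examples, and state for each of them whether $Z_j\le0$ or $Z_j\ge\alpha_j$. Require $0\le Z_j\le\alpha_j$ on all other examples. There are at most $(2m+1)^c$ ways to do this for one node.

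Each $[Z_j(x_i)]_{\alpha_j}$ is now a specified one of $0$, $\alpha_j$ and $Z_j(x_i)$. So all conditions, including those given by the labels, are linear in $\gamma$, the $\alpha_j$ and the coefficients of the $Z_j$. By Lemma 2.2, $M$ can be loaded if and only if one of these programs is feasible. □

**Remark 2.2** Lemma 2.2 leaves the outputs of the hidden nodes unchanged, and its proof also applies to the ReLU activation, with $[0,\infty)$ in place of $[0,1]$. Minimizing any convex loss for $k$ ReLU nodes with a linear output therefore reduces to $2^k(m+1)^{kc}$ convex programs. This is the counterpart of the algorithm of [2], with redundancy in place of dimension.

## 3 The Loading Problem For the 2 $\pi$-node Architecture

The main theorem of this section shows that the redundancy cannot be removed from the exponent in Theorem 2.2.

**Theorem 3.1**

(a) *The 2 $\pi$-node architecture can be loaded in time $2^{O(c)}m^c\cdot\mathrm{poly}$.*

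(b) *Loading it with binary samples is W[1]-hard with parameter $c$. Under ETH there is an $\varepsilon>0$ such that, for every sufficiently large $c$, it cannot be loaded with binary samples of redundancy $c$ in time $O(m^{\varepsilon c})$.*

**Corollary 3.1** *On binary samples with $c\le\log_2m$, the 2 $\mathcal H$-node architecture can be loaded in polynomial time. The 2 $\pi$-node architecture cannot, unless FPT = W[1].*

The proof has five steps:

1. We reduce the possible separations to two kinds and prove part (a) [subsection 3.1].
2. We recall the $h$-SUM problem [subsection 3.2].
3. We give a fixed sample that forces the second kind and fixes its scale [subsection 3.3].
4. We show how to impose a linear inequality with one relation [subsection 3.4].
5. We reduce $h$-SUM to loading with redundancy $h+39$ [subsection 3.5].

### 3.1 A Geometric View

The following lemma condenses the list in [6, section 3.1]. Polygonal separations correspond to types 1, 2 and 4 there, and zigzags to type 3.

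**Lemma 3.1** *A sample can be loaded onto the 2 $\pi$-node architecture if and only if it has a separation of one of the following kinds, where $P,Q,S,U$ are affine.*

**Polygonal.** *One of the two classes consists of the examples with $P\le1$, $Q\le1$ and $P+Q\le1$.*

**Zigzag.** *An example is positive if and only if $S<0$, or both $S<1$ and $U>0$.*

**Proof.** By (3), the network tests $[P]_\alpha+[Q]_\beta>\gamma$ with $0<\alpha\le\beta$. Increase $\gamma$ slightly so that it differs from $0,\alpha,\beta,\alpha+\beta$ and from the values of the left side on the examples. If $\gamma<0$ or $\gamma>\alpha+\beta$, all labels agree, and $P=Q=0$ gives a polygonal separation. Three cases remain.

**Case 1.** $0<\gamma<\alpha$. An example is negative exactly when $\max(P,0)+\max(Q,0)\le\gamma$. This says that $P$, $Q$ and $P+Q$ are all at most $\gamma$. Divide by $\gamma$.

**Case 2.** $\beta<\gamma<\alpha+\beta$. Replacing $P,Q,\gamma$ by $\alpha-P,\ \beta-Q,\ \alpha+\beta-\gamma$ gives Case 1 with the labels exchanged.

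**Case 3.** $\alpha<\gamma<\beta$. Since $0<\gamma-[P]_\alpha<\beta$, the test is $Q>\gamma-[P]_\alpha$. With $S=(\gamma-Q)/\alpha$ and $T=P/\alpha$ it becomes

$$S<\pi(T). \tag{4}$$

This is a zigzag with $U=T-S$.

Conversely, a polygonal separation is obtained with $\alpha=\beta=2$ and $\gamma$ slightly above $1$, negating the output if necessary. A zigzag is obtained from $[S+U]_1+[2-S]_3>2$. □

**Proof of Theorem 3.1(a).** To look for a zigzag, apply Lemma 2.2 to $T$ in (4). As in Theorem 2.2, this leaves $(2m+1)^c$ linear programs.

To look for a polygonal separation, choose which class lies inside the polygon. Write $z=(P,Q)$, and let $\ell_1,\ell_2,\ell_3$ be the forms $P$, $Q$, $P+Q$ on the plane. A plan gives each example of the other class an index $t$. It is feasible if some affine $z$ puts the inside class in the polygon and has $\ell_t(z)>1$ at each example of index $t$.

Given a feasible plan, choose a set $J_t$ of examples of index $t$ whose Gale vectors form a basis for the span of the Gale vectors of all examples of index $t$. We claim that $J_1\cup J_2\cup J_3$ is an anchor.

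Suppose that an example $i$ outside this set has its index changed from $t$ to $t'$. Write $g_i=\sum_{b\in J_t}\lambda_bg_b$. The two forms are not proportional, so there is a vector $v$ with $\ell_t(v)=0$ and $\ell_{t'}(z(x_i)+v)>1$. Add $v$ to $z(x_i)$, and subtract $\lambda_bv$ from $z(x_b)$ for each $b\in J_t$. Both coordinates of $z$ still satisfy (2), and no other example loses its inequality. Repeating this for each changed example proves the claim.

The anchor has at most $3c$ elements, so Lemma 2.1 finds a polygonal separation, if there is one, in time $2^{O(c)}\cdot\mathrm{poly}$. □

### 3.2 The $h$-SUM Problem

**INSTANCE:** Integers $a_{j,i}\in[0,B]$ for $1\le j\le h$ and $1\le i\le N$, and an integer $t$.

**QUESTION:** Are there indices $i_1,\dots,i_h$ with $\sum_j a_{j,i_j}=t$?

By repeating an entry we may assume that $N$ is even. The problem is W[1]-hard with parameter $h$ [1, 7].

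Under ETH there is an $\varepsilon_0>0$ such that, for all large $h$, it cannot be solved in time $O(N^{\varepsilon_0h})$, even for numbers of $O(h\log N)$ bits [19]. Indeed, split the $v$ variables of a sparse 1-in-3-SAT instance into $h$ blocks. List the $N\approx2^{v/h}$ assignments of each block, and record in base 4 how many literals of each clause an assignment satisfies. The target is $11\cdots1$.

### 3.3 The Parity Core

Let $A\ge3$ be odd. The *core* of order $A$ consists of the points $x\in\{0,1\}^{2A}$ with $|x|\le A$, where $|x|$ is the number of ones. A point is positive if $|x|$ is even. Let $o$ be the origin, and let $\tau,\tau'$ be two complementary points with $A$ ones each. The core of order 3 has 42 examples and redundancy 35. Larger orders are needed only in section 4.

An *extension* of the core is a binary sample that contains the core examples, padded with zeros. A *gauge* of an extension is an affine function $S$ such that

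- $S<1$ on all positive examples and $S\ge0$ on all negative examples;
- $S(o)<0$, $S(\tau)\ge1$ and $S(\tau')\ge1$.

**Lemma 3.2** *An extension of the core of order 3 has no polygonal separation. In each of its zigzag separations, $S$ is a gauge.*

**Proof.** Let $e_1,\dots,e_6$ be the unit vectors. Suppose that the positive class lies inside the polygon. Two of the six negative examples $e_a$ violate the same inequality, say $e_a$ and $e_b$. Then so does their midpoint. But this is also the midpoint of the positive examples $o$ and $e_a+e_b$, a contradiction.

If the negative class lies inside, apply the same argument to the five positive examples $e_1+e_b$. The midpoint of $e_1+e_b$ and $e_1+e_{b'}$ is also that of the negative examples $e_1$ and $e_1+e_b+e_{b'}$.

Now take a zigzag. The first property of a gauge is immediate. Call an example *far* if $S<0$, in which case it is positive, or if $S\ge1$, in which case it is negative.

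Consider positive examples $p,p'$ and negative examples $q,q'$ with $p+p'=q+q'$. We claim that exactly one of the four is far. If none is, then $U(p)+U(p')>0\ge U(q)+U(q')$, which is impossible. If two are, then

$$S(p)+S(p')<j\le S(q)+S(q'),$$

where $j\in\{0,1,2\}$ is the number of negative examples among those two. This is also impossible.

The claim applies to each of the six faces of the 3-cube spanned by three unit vectors. Every vertex lies on three faces, so this cube has exactly two far vertices, and they are antipodal.

If $o$ were not far, every triple of unit vectors would therefore contain exactly one far vector. Counting over the four triples in $\{e_1,\dots,e_4\}$ would show that 3 divides 4. So $o$ is far, and hence so is every example with three ones. □

### 3.4 Imposing an Inequality with One Relation

Let $M$ be an extension of a core. A *constraint* is an inequality $S[w]<\theta$. Here $\theta$ is an integer, $w$ assigns to the examples integers with sum zero, and $Z[w]=\sum_xw_xZ(x)$. Rational coefficients are allowed by clearing denominators.

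Fix $0<\kappa\le1/4$. Let $\eta=2^{-\ell}$, where $\ell$ is the least positive integer with $\eta(|\theta|+\|w\|_1)\le\kappa$. Put

$$\Phi(Z)=(1-\eta\theta)\Big(\frac{Z(\tau)+Z(\tau')}2-Z(o)\Big)+\eta Z[w].$$

**Lemma 3.3** *In polynomial time one can add $O(\ell)$ examples and coordinates to $M$, obtaining an extension $M'$ with the following properties.*

(a) *The redundancy increases by exactly one.*

(b) *For every affine $Z$ on $M$ and every real $\xi$, one can extend $Z$ to an affine function on $M'$ with value $\xi$ on the new positive examples and $\xi-\Phi(Z)$ on the new negative examples.*

(c) *Every gauge of $M'$ satisfies $S[w]<\theta$.*

**Proof.** Put $L=\ell+1$. Let $\rho_j=2^{-j}$ for $1\le j\le L$, and let $\rho_{L+1}=2^{-L}$. These numbers sum to 1, and $\rho_j=\sum_{i>j}\rho_i$ for $j\le L$. We add positive examples $u_1,\dots,u_{L+1}$ and negative examples $u_1',\dots,u_{L+1}'$ so that every affine function satisfies

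$$\sum_j\rho_jZ(u_j)-\sum_j\rho_jZ(u_j')=\Phi(Z). \tag{5}$$

Constants satisfy (5), so it suffices to arrange it for each coordinate.

Let $X$ be an old coordinate. The bracket in $\Phi(X)$ is $0$ or $1/2$. Hence $\Phi(X)$ is a multiple of $2^{-L}$ with absolute value at most $3/4$. If $\Phi(X)\ge0$, let $X(u_1),\dots,X(u_L)$ be its binary digits. Otherwise let $X(u_1'),\dots,X(u_L')$ be the binary digits of $-\Phi(X)$. Set $X=0$ on the remaining new examples.

The new coordinates are the indicator functions of the sets

$$\{u_j,u_j'\}\quad(j\le L+1),\qquad\quad\{u_j\}\cup\{u_i':i>j\}\quad(j\le L).$$

For each of them both sides of (5) vanish. So (5) is a relation of $M'$.

Take any relation of $M'$, with coefficients $\mu_j$ at $u_j$ and $\mu_j'$ at $u_j'$. The new coordinates give $\mu_j'=-\mu_j$ for all $j$, and $\mu_j=\sum_{i>j}\mu_i$ for $j\le L$. Thus $(\mu_j)$ is proportional to $(\rho_j)$, and subtracting a multiple of (5) leaves a relation of $M$. So the relations of $M'$ are spanned by (5) and those of $M$. This proves (a) and (b).

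For a gauge $S$, the left side of (5) is less than 1. The right side exceeds $1-\eta\theta+\eta S[w]$. This proves (c). □

Both of our reductions start from a *base sample*. This is an extension of the core in which every relation is the sum of a relation among core examples and a relation among the other examples. We then apply Lemma 3.3 once for each of several constraints on the base examples. The next lemma will supply the solutions.

**Lemma 3.4** *Let $S_0$ be an affine function on the base sample that takes values in $[0,1]$, equals $|x|/A$ on the core, and satisfies all the constraints. For every sufficiently small $\delta>0$, the final sample has an affine function $S_\delta$ that*

- *equals $(1+\delta)|x|/A-\delta$ on the core;*
- *equals $S_0-\delta$ on the other base examples;*
- *equals $1-\delta$ on the added positive examples;*
- *lies in $(0,2\kappa)$ on the added negative examples.*

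**Proof.** The first two prescriptions satisfy the relations of the base sample. Extend them by Lemma 3.3(b) with $\xi=1-\delta$. As $\delta\to0$, the value on the negative examples added for a constraint tends to $1-\Phi(S_0)=\eta(\theta-S_0[w])$. This number lies in $(0,\kappa]$. □

### 3.5 Loading the 2 $\pi$-node Architecture is W[1]-hard

**Proof of Theorem 3.1(b).** Take an instance of $h$-SUM. To the core of order 3, add negative examples $q,q'$ and positive examples $p_{j,i}$, all zero in the six core coordinates. Let

$$D=\{q\}\cup\{p_{j,i}:1\le j\le h,\ i\le N/2\}.$$

The new coordinates are the indicator functions of $D$, of $D$ with $q$ replaced by $q'$, and of each set obtained from $D$ by replacing one $p_{j,i}$ by a $p_{j,i'}$ with $i'>N/2$.

These coordinates force a relation to have a common coefficient $\nu$ at $q$ and $q'$, and a common coefficient $\mu_j$ on list $j$, with $\nu+\frac N2\sum_j\mu_j=0$. So the relations are spanned by those of the core and by

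$$\frac1N\sum_{i=1}^Np_{j,i}=\frac{q+q'}2\qquad(1\le j\le h). \tag{6}$$

This is a base sample of redundancy $35+h$.

Write $d(x)=S(\tau)-S(x)$. With $\kappa=1/(4N)$, impose the four constraints

$$S(q)-S(o)<1,\qquad S(q')-S(o)<1,$$

$$\sum_{j,i}a_{j,i}\,d(p_{j,i})<t+1,\qquad\sum_{j,i}(B-a_{j,i})\,d(p_{j,i})<hB-t+1.$$

The final sample is built in polynomial time and has redundancy $h+39$. We show that it can be loaded if and only if the instance has a solution.

$\Rightarrow$ By Lemmas 3.1, 3.2 and 3.3(c), there is a zigzag in which $S$ is a gauge satisfying the four constraints. The first two give $S(q),S(q')<1$. These examples are negative, so $U(q),U(q')\le0$.

By (6), each list has a member $p_{j,i_j}$ with $U\le0$. That member is positive, so it has $S<0$, and hence $d>1$. Every positive example has $d>0$. The last two constraints now give

$$\sum_ja_{j,i_j}<t+1,\qquad\sum_j(B-a_{j,i_j})<hB-t+1.$$

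Hence $\sum_ja_{j,i_j}=t$.

$\Leftarrow$ Given a solution, define affine functions on the base sample by the following table. Both rows satisfy (6).

| | core | chosen $p_{j,i_j}$ | other $p_{j,i}$ | $q,\ q'$ |
|---|---|---|---|---|
| $S_0$ | $\lvert x\rvert/3$ | $0$ | $1$ | $1-1/N$ |
| $U$ | $\lvert x\rvert-3/2$ | $-N$ | $1$ | $-1/N$ |

Under $S_0$ the left sides of the constraints are $1-1/N$, $1-1/N$, $t$ and $hB-t$. So Lemma 3.4 provides $S_\delta$.

For each constraint, $\Phi(U)=3(1-\eta\theta)+\eta U[w]\ge3-3N\kappa>0$. By Lemma 3.3(b), we can extend $U$ to be positive on the added positive examples and zero on the added negative ones.

The origin and the chosen examples have $S_\delta<0$, and they are positive. The core examples with three ones have $S_\delta=1$, and they are negative. Every other example has $0\le S_\delta<1$, and it is positive exactly when $U>0$. So $(S_\delta,U)$ is a zigzag separation.

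This proves W[1]-hardness. For fixed $h$ and numbers of $O(h\log N)$ bits, the sample has $m=O(N)$ examples. The bound under ETH therefore follows from subsection 3.2. □

**Proof of Corollary 3.1.** The first statement follows from Theorem 2.1. Suppose that the 2 $\pi$-node architecture could be loaded in polynomial time when $c\le\log_2m$. In all other cases $m<2^c$, and Theorem 3.1(a) takes time $f(c)\cdot\mathrm{poly}$. The problem would then be in FPT, and part (b) would give FPT = W[1]. □

**Remark 3.1** A zigzag is the condition $S<\mathcal H(U)$. On a finite sample, these are exactly the labelings computed by the 2-cascade architecture of [15]. So Theorem 3.1 holds for that architecture too, and the word "layered" cannot be dropped from Theorem 2.1 unless FPT = W[1].

## 4 An Architecture Which is Hard to Load at Constant Redundancy

The *$(1,r)$ $\pi$-node architecture* is layered. It has one $\pi$-node in the first hidden layer and $r$ $\pi$-nodes in the second. For $r=2$ it is the network of section 3 with one node placed in front.

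**Theorem 4.1** *For every $r\ge2$ there is a constant $c_r$ such that loading the $(1,r)$ $\pi$-node architecture with binary samples of redundancy $c_r$ is NP-complete. One may take $c_2=49$.*

Put $A=2r-1$. Before the proof we describe the separations that this architecture produces. The construction in the next lemma is of the kind used by Sontag [21].

**Lemma 4.1** *A sample can be loaded if and only if its labels are a function of an affine function $S$, and change at most $A$ times as $S$ increases. If the sample extends the core of order $A$, any such $S$ becomes a gauge after an invertible affine change of its values. This can be done so that the first run of equally labeled examples consists of those with $S<0$.*

**Proof.** As a function of the value of the first node, the sum entering the output node is continuous and piecewise linear. It has at most $2r$ breakpoints and is constant beyond the extreme ones. So the label changes at most $2r-1$ times. The value of the first node is a monotone function of an affine function $S$, which proves necessity.

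Conversely, suppose that there are at most $A$ changes. Choose cuts $b_0<\dots<b_{A-1}$ that avoid the examples, so that the $A+1$ intervals carry alternating labels. Unneeded cuts are placed beyond the examples. As $A$ is odd, we may reverse $S$ so that the first interval is positive. The function

$$b_0-S+\sum_{j=1}^{r-1}(b_{2j}-b_{2j-2})\,\mathcal H(S-b_{2j-1})$$

has the correct sign on every example. On a finite set, a $\pi$-node can reproduce a step, or a linear function up to scaling and translation. So the architecture computes this labeling.

Now let the sample extend the core, and normalize so that $b_0=0$ and $b_{A-1}=1$. Positive examples then have $S<1$, and negative ones have $S>0$.

The $2A$ core coordinates have nonzero weights in $S$, so at least $A$ of these weights share a sign. Start at $o$ and turn on $A$ such coordinates one at a time. Along this path $S$ is monotone and the labels alternate, so the path visits all $A+1$ intervals. It therefore starts in an extreme interval, and since $o$ is positive, $S(o)<0$.

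Every unit vector of the core is negative, so all core weights are positive. The paths from $o$ to $\tau$ and to $\tau'$ are thus increasing, and they end in the last interval. Hence $S(\tau),S(\tau')>1$. □

In section 3 the inequalities selected one example from each of $h$ lists, at the cost of one relation per list. Here a fixed number of inequalities will select one example from each of $N$ pairs.

**Proof of Theorem 4.1.** For membership in NP, guess the interval of each example and solve a linear program for $S$ and the cuts.

For hardness we reduce from Subset Sum [10], with nonnegative integers $a_1,\dots,a_N$ and target $t$. To the core of order $A$ add the following examples, each as a unit vector in a coordinate of its own:

- positive examples $p_j$ and $p_j'$, for $1\le j\le N$;
- a positive *marker* with *position* $s$, for each $s=1,3,\dots,A-2$;
- two negative markers with positions $s-0.9$ and $s+0.9$, for each $s=2,4,\dots,A-1$.

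This is a base sample with no new relations. Put

$$d(x)=S(\tau)-S(x),\qquad D_j=d(p_j)+d(p_j'),$$

$$K=14AN^2+2\sum_ja_j,\qquad E_j=K^{N+1-j}(D_j-1).$$

With $\kappa=1/(2A)$, impose the following conditions, each of which is a pair of constraints:

$$|A\,d(x)-\text{position}(x)|<0.05\quad\text{for each marker }x, \tag{7}$$

$$\Big|\sum_jj^{\,e}E_j\Big|<1\quad\text{for }e=0,1,2, \tag{8}$$

$$\Big|\sum_ja_j\,d(p_j)-t\Big|<\tfrac12. \tag{9}$$

The coefficients have polynomial length, and the redundancy depends only on $r$. For $r=2$ there are three markers, and the redundancy is $35+6+6+2=49$. We show that the sample can be loaded if and only if some subset sums to $t$.

$\Leftarrow$ Let $\sum_{j\in I}a_j=t$. Put $(S_0(p_j),S_0(p_j'))=(0,1)$ for $j\in I$ and $(1,0)$ otherwise. Let $S_0=1-\text{position}/A$ on the markers, and $S_0=|x|/A$ on the core. The left sides of (7), (8) and (9) vanish, so Lemma 3.4 provides $S_\delta$.

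For small $\delta$, an example is positive exactly when one of the following holds:

- $S_\delta<0$;
- $0<A(1-S_\delta)<1.05$;
- $|A(1-S_\delta)-s|<0.05$ for an odd $s$ with $3\le s\le A-2$.

These conditions describe one ray and $r-1$ bounded intervals. So the labels change $A$ times, and Lemma 4.1 applies.

$\Rightarrow$ Take the gauge $S$ of Lemma 4.1. By Lemma 3.3(c) it satisfies (7), (8) and (9). Every positive example has $d>0$.

*Step 1: a gap.* Order $\tau$, the markers and $o$ by increasing $d$. By (7), and because $d(\tau)=0$ and $d(o)>1$, their labels already change $A$ times. So every positive example $p$ belongs to the run of $o$ or to the run of a positive marker. This leaves three possibilities:

- $d(p)>1$;
- $0<A\,d(p)<1.15$;
- $|A\,d(p)-s|<0.15$ for an odd $s$ with $3\le s\le A-2$.

If neither $d(p_j)$ nor $d(p_j')$ exceeds 1, then $AD_j$ is either less than $A-0.7$ or within $0.3$ of an even integer. Since $A$ is odd, we obtain

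$$|D_j-1|\le\frac1{2A}\quad\Longrightarrow\quad d(p_j)>1\ \text{ or }\ d(p_j')>1. \tag{10}$$

In particular, $D_j\ge1-1/(2A)$ implies $D_j>1$.

*Step 2: every $D_i$ exceeds 1.* Suppose inductively that $E_j>0$ for all $j<i$, and put $R=K^{N-i}$. For $j>i$ we have $E_j>-K^{N+1-j}$. So the negative parts of the $E_j$ with $j\ne i$ sum to at most $2R$. By (8),

$$\sum_j(j-i)^2E_j<1+2i+i^2\le4N^2.$$

For $j\ne i$ we have $1\le(j-i)^2\le N^2$. So the positive parts of the $E_j$ with $j\ne i$ sum to at most $4N^2+2N^2R\le6N^2R$.

Now (8) with $e=0$ gives $E_i>-1-6N^2R\ge-7N^2R$. Therefore

$$D_i>1-\frac{7N^2}K\ge1-\frac1{2A},$$

and $D_i>1$ by Step 1. This completes the induction.

*Step 3: the subset.* All the $E_j$ are positive and their sum is less than 1. Hence $1<D_j<1+1/K$ for every $j$. By (10), one of $d(p_j),d(p_j')$ lies in $(1,1+1/K)$, and the other lies in $(0,1/K)$.

Let $I=\{j:d(p_j)>1\}$. The integer $\sum_{j\in I}a_j$ differs from $\sum_ja_j\,d(p_j)$ by at most $\sum_ja_j/K\le1/2$. By (9) it equals $t$. □

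## 5 Conclusion and Open Problems

NP-completeness does not distinguish among the small networks considered here, but redundancy does. Layered threshold networks can be loaded in polynomial time with logarithmically many surplus examples. One hidden layer of $\pi$-nodes allows any constant number, but for two nodes the degree of the polynomial must grow linearly with that number under ETH. With a second hidden layer, a fixed number of surplus examples can already make loading NP-complete.

The following questions remain open:

- Is the $k$ $\pi$-node architecture W[1]-hard for every fixed $k\ge3$? Does Theorem 4.1 hold when the first layer is wider? Our proofs do not cover these cases, because we have no core that forces a gauge there.
- What is the exact exponent for two $\pi$-nodes? Theorem 3.1 gives $c+O(1)$. By the reduction in subsection 3.5, an exponent of $c/2-20$ would improve on the meet-in-the-middle bound for $h$-SUM.
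- Can the three-node network with the standard sigmoid be loaded in polynomial time when the redundancy is constant?
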